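\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\En}{\mathcal{E}}

\title{Fractional Gradient Splitting and the Optimal Dependence of\\ Temporal Difference Learning on the Transition Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Olshevsky showed that linear temporal difference learning follows a splitting of the gradient of a quadratic. Their theorem identifies the symmetric part of the update and leaves the antisymmetric part uncontrolled. We extend it to fractional eligibility traces, for which the antisymmetric part is at most a constant multiple of the symmetric part, for every chain and every discount factor $\gamma$. The curvature of the quadratic is then determined by $\tau$, the inverse singular value gap of $I-P$. We use these traces to answer their question about the optimal dependence on the transition matrix $P$. In their error bound, $1/\sqrt T$ is multiplied by the mixing time and, as $\gamma\to1$, by the relaxation time of the reversibilized chain. We replace this product by $\min\{\tau,1/(1-\gamma)\}$, which is at most a constant times either factor. On the lazy directed $n$-cycle the coefficient falls from $n^4$ to $n$. The algorithm need not know $\tau$, and a minimax lower bound shows that the new coefficient is optimal up to an absolute constant.
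\end{abstract}

\section{Introduction}

Many reinforcement learning methods need an estimate of the value function of a fixed policy. Temporal difference (TD) learning \citep{sutton88} builds such an estimate from a single trajectory, and \citet{tvr97} proved that it converges with linear function approximation. \citet{brs18} gave finite-time bounds under Markov observations. One of these is a $1/\sqrt T$ rate that involves neither the number of features nor their conditioning. Rates of this kind, called robust, are the subject of this paper.

The robust bound of \citet{brs18} is proportional to $1/(1-\gamma)$, where $\gamma$ is the discount factor. Building on the work of \citet{ollivier18} on reversible chains, \citet{lo20} proved that the expected TD update is a splitting of the gradient of a quadratic containing the Dirichlet form of the chain. This allowed them to replace $1/(1-\gamma)$ by $r(P)$, the inverse spectral gap of the additive reversibilization of the transition matrix $P$. Their bound also carries a factor of the mixing time $\tau^{\rm mix}$. They asked what the optimal dependence on $P$ is.

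Later robust bounds use the same quadratic. \citet{leeo25} removed the projection step and bounded the quadratic by $\widetilde O(1/\sqrt T)$ after a burn-in that depends on the mixing time. \citet{leeo26} bounded it by $\widetilde O(\tau^{\rm mix}/\sqrt T)$ with high probability. In both cases, passing from the quadratic to the squared error costs a further factor of $r(P)$ or $1/(1-\gamma)$. The Dirichlet form also governs the average-reward bounds of \citet{tian26}, and \citet{lamperski26} studies its spectral gap with TD learning in view. In other directions, \citet{kb26} obtain a discount-dependent $O(1/T)$ rate for i.i.d.\ samples, and \citet{dw22} show how mixing and misspecification interact for multi-step least-squares methods.

In this paper, we strengthen the splitting theorem by controlling the part of the update that the quadratic does not see. We embed TD($\lambda$) in a family TD($\lambda,q$), whose expected update uses the $q$-th power of the TD($\lambda$) operator. Every member of the family is a gradient splitting, and we compute its exact worst-case deviation from a gradient. For fixed $q<1$ this deviation is bounded uniformly in $P$ and $\gamma$. Moreover, the curvature is no longer governed by $r(P)$. It is governed by the relaxation time $\tau$ of \citet{chatterjee23}, which can be as small as the order of $\sqrt{r(P)}$.

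We then give an algorithm whose statistical error is
\[
O\left(\frac{\min\{\tau,\,1/(1-\gamma)\}}{\sqrt T}\right)+\widetilde O\left(\frac1T\right).
\]
The leading term contains no mixing time and no logarithm. We prove that no estimator improves on it, and that the algorithm of \citet{lo20} does not attain it.

\section{Preliminaries}

This section fixes notation, most of which agrees with \citet{lo20}.

\subsection{Markov Decision Processes}

A fixed policy in a finite MDP generates states $s_t\in\mathcal S=\{1,\dots,n\}$, with $n\ge2$, and rewards $r_t$, with $|r_t|\le r_{\max}$. Let $\mathcal F_t$ be the history up to and including $s_t$. Given $\mathcal F_t$, the law of $(r_t,s_{t+1})$ depends only on $s_t$. The transition matrix of the states is $P$. For $\gamma\in(0,1)$, the value function is $V(s)=E[\sum_{t\ge0}\gamma^tr_t\mid s_0=s]$. The Bellman equation says that
\begin{equation}\label{eq:bellman}
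d_t=r_t+\gamma V(s_{t+1})-V(s_t)\quad\text{satisfies}\quad E[d_t\mid\mathcal F_t]=0.
\end{equation}

\begin{assumption}\label{a:chain}
The matrix $P$ is irreducible. It may be periodic.
\end{assumption}

Let the row vector $\pi$ be the stationary distribution and let $D={\rm diag}(\pi)$. We write $\langle u,v\rangle_D=u^\top Dv$, with norm $\|\cdot\|_D$, and reserve $|\cdot|$ for the Euclidean norm. We set $\one^\perp=\{v:\pi v=0\}$, $\tilde v=v-(\pi v)\one$ and $\Var(v)=\|\tilde v\|_D^2$. The matrix $P$ is nonexpansive in $\|\cdot\|_D$ and preserves $\one^\perp$. The $k$-step Dirichlet seminorm is given by
\begin{equation}\label{eq:dir}
\|v\|_{{\rm Dir},k}^2=\frac12\sum_{s,s'}\pi_sP^k(s,s')\big(v(s)-v(s')\big)^2=\langle v,(I-P^k)v\rangle_D .
\end{equation}
Expanding $\|v-Wv\|^2$ shows that, in any real inner product space,
\begin{equation}\label{eq:coco}
\|I-W\|\le1\quad\Longrightarrow\quad\|Wv\|^2\le2\langle v,Wv\rangle .
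\end{equation}

\subsection{Temporal Difference Learning and Linear Function Approximation}

We approximate $V$ by $V_\theta=\Phi\theta$, where $\Phi\in\mathbb R^{n\times K}$ has rows $\phi(s)^\top$.

\begin{assumption}\label{a:feat}
The rank of $\Phi$ is $K$, and $|\phi(s)|\le1$ for every $s$.
\end{assumption}

A TD method moves $\theta$ in the direction
\[
g_t(\theta)=\big(r_t+\gamma V_\theta(s_{t+1})-V_\theta(s_t)\big)z_t,
\]
where $z_t$ is a weighted sum of past feature vectors. We write $\bar g(\theta)$ for the expectation of $g_t(\theta)$ along a two-sided stationary trajectory.

\subsection{Eligibility traces}

The usual trace with parameter $\beta\in[0,1)$ is $z_t^\beta=\sum_{k\ge0}(\gamma\beta)^k\phi(s_{t-k})$. For a probability measure $\nu$ on $[0,1)$, we use the averaged trace $z_t=\int z_t^\beta\,\nu(d\beta)$. This is an instance of the compound updates in \citet[Chapter 12]{sb18}.

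\begin{definition}
Let $\lambda\in[0,1)$ and $q\in(0,1]$. The method TD($\lambda,q$) takes $\nu$ to be the law of $1-(1-\lambda)b$, where $b\sim{\rm Beta}(q,1-q)$ if $q<1$ and $b=1$ if $q=1$.
\end{definition}

Thus TD($\lambda,1$) is TD($\lambda$). The trace of TD($0,q$) is $\sum_k\gamma^k\binom{k-q}{k}\phi(s_{t-k})$. For $q<1$ its weights decay like $\gamma^kk^{-q}$, and we call it fractional.

\subsection{Markov Chain Observation Model}

\begin{assumption}\label{a:stat}
The data are the states and rewards of one trajectory whose first state has law $\pi$.
\end{assumption}

We make no mixing assumption. Consider the two relaxation times
\[
r(P)=\max_{0\ne v\in\one^\perp}\frac{\|v\|_D^2}{\langle v,(I-P)v\rangle_D},\qquad
\tau(P)=\max_{0\ne v\in\one^\perp}\frac{\|v\|_D}{\|(I-P)v\|_D}.
\]
The first is the one used by \citet{lo20}, and the second is due to \citet{chatterjee23}. Writing $\tau^{\rm mix}(\epsilon)$ for the total variation mixing time, we have
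\begin{equation}\label{eq:compare}
\tfrac12\le\tau(P)\le r(P)\le2\tau(P)^2,\qquad \tau(P)=O\big(\tau^{\rm mix}(1/8)\big).
\end{equation}
The inequalities follow from $\|I-P\|_D\le2$, Cauchy--Schwarz and (\ref{eq:coco}), in that order. The last estimate is Theorem 1.4 of \citet{chatterjee23}, and we use it only in comparisons.

The gaps in (\ref{eq:compare}) can be large, as an example from the same paper shows. The \emph{lazy cycle} on $n\ge3$ states stays in place or moves one step clockwise, each with probability $1/2$. The matrix $I-P$ is normal with eigenvalues $(1-e^{2\pi ij/n})/2$. Hence $\tau(P)=1/\sin(\pi/n)$ and $r(P)=\tau(P)^2$. The mixing time is of order $n^2$.

From now on we write
\[
\tau=\max\{1,\tau(P)\},\qquad\tau_*=\min\Big\{\tau,\frac1{1-\gamma}\Big\},
\]
and we let $\tau_\gamma$ be the $\|\cdot\|_D$ operator norm of $(I-\gamma P)^{-1}$ on $\one^\perp$. Then
\begin{equation}\label{eq:taugamma}
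\tau_*/3\le\tau_\gamma\le2\tau_* .
\end{equation}
Indeed, the triangle inequality gives $1/\tau_\gamma\le1-\gamma+1/\tau(P)\le3/\tau_*$. In the other direction, $\|(I-\gamma P)^{-1}\|_D\le1/(1-\gamma)$. It follows that $(I-P)(I-\gamma P)^{-1}=I-(1-\gamma)P(I-\gamma P)^{-1}$ has norm at most $2$, so $\tau_\gamma\le2\tau(P)$ as well.

\section{Our main result: a gradient splitting with a bounded angle}

\citet{lo20} call $B(\theta-a)$ a \emph{splitting of the gradient} of $(\theta-a)^\top A(\theta-a)$ when $B+B^\top=2A$. This places no restriction on the antisymmetric part $B-A$. We measure that part as is customary for sectorial operators.

\begin{definition}
When $A$ is positive definite, the \emph{angle} of the splitting is the number $\omega\in[0,\pi/2)$ for which $\tan\omega$ is the spectral norm of $A^{-1/2}(B-A)A^{-1/2}$.
\end{definition}

\subsection{The angle and gradient descent}

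The angle is zero exactly when the splitting is half of the true gradient. Any splitting has $x^\top Bx=x^\top Ax$. A bound on the angle also controls $x^\top By$ for $y\ne x$.

\begin{proposition}\label{p:angle}
A splitting with angle $\omega$ satisfies
\[
\omega=\max_{0\neq x\in\mathbb C^K}|\arg(x^*Bx)|,\qquad
|x^\top By|\le\frac{\sqrt{x^\top Ax}\sqrt{y^\top Ay}}{\cos\omega}\quad\text{for all }x,y\in\mathbb R^K .
\]
\end{proposition}

\begin{proof}
The matrix $A^{-1/2}BA^{-1/2}$ is the identity plus a real antisymmetric matrix, so it is normal. Its eigenvalues lie on the segment from $1-i\tan\omega$ to $1+i\tan\omega$ and include both endpoints. Its numerical range is therefore this segment, and its norm is $1/\cos\omega$.
\end{proof}

\subsection{Our contribution}

For TD($\lambda,q$), set $p_k=\int(1-\beta)\beta^{k-1}\nu(d\beta)$ and
\[
\En(v)=\Big(\frac{1-\gamma}{1-\gamma\lambda}\Big)^q\|v\|_D^2+\sum_{k\ge1}p_k\gamma^k\|v\|_{{\rm Dir},k}^2,
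\qquad
\vartheta=\arcsin\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}.
\]

\begin{theorem}\label{t:split}
Under Assumptions \ref{a:chain}--\ref{a:feat}, the expected TD($\lambda,q$) update has a unique zero $\theta^*$, and $-\bar g(\theta)$ is a splitting of the gradient of
\[
f(\theta)=\En(V_\theta-V_{\theta^*}).
\]
The angle of this splitting is at most $q\vartheta<q\pi/2$. Its supremum over all chains and features is exactly $q\vartheta$.
\end{theorem}

\begin{theorem}\label{t:curv}
Let $q<1$ and $\chi=\lambda+(1-\lambda)\tau_\gamma$. Every chain satisfying Assumption \ref{a:chain} has
\[
\frac{1-q}{\chi^q}\ \le\ \min_{0\ne v\in\one^\perp}\frac{\En(v)}{\|v\|_D^2}\ \le\ \frac3{\chi^q}.
\]
\end{theorem}

The proofs are in Appendix \ref{s:A}. At $q=1$, the first sentence of Theorem \ref{t:split} gives Theorems 1 and 2 of \citet{lo20}. In that case the worst-case angle tends to $\pi/2$ as $\gamma\to1$. For any fixed $q<1$ it stays away from $\pi/2$, however far the chain is from reversible.

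Theorem \ref{t:curv} determines the curvature of each individual chain, up to a factor that depends only on $q$. For $\lambda=0$ the curvature is of order $\tau_*^{-q}$. The analogous statement at $q=1$ is false: on the lazy cycle, the curvature of TD(0) tends to $\tau^{-2}$ as $\gamma\to1$. The one-step Dirichlet form cannot distinguish a chain from its reversibilization, whereas $\En$ can.

The operator theory used here is classical. The integral formula for fractional powers is due to \citet{bal60}, and the sectoriality of fractional powers of accretive operators is due to \citet{kato61}. Our point is that an eligibility trace realizes such a power along a single trajectory. Within the TD literature, the closest idea we know is that of \citet{bb20}. They compare the symmetric and antisymmetric parts of the $k$-step TD matrix, with a bound that depends on the chain.

\section{Consequences}

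We first give two consequences of the angle bound, and then turn to learning from a trajectory.

\subsection{Improved error bounds for the mean path}

The limit of gradient descent minimizes its objective, and its last iterate converges at rate $1/t$. Both properties carry over up to a factor that depends only on the angle.

\begin{corollary}\label{c:mean}
Under Assumptions \ref{a:chain}--\ref{a:feat},
\[
\En(V_{\theta^*}-V)\le\frac{\min_\theta\En(V_\theta-V)}{\cos^2(q\vartheta)} .
\]
Moreover, the iteration $\theta_{t+1}=\theta_t+\frac12\bar g(\theta_t)$ satisfies, for all $t\ge1$,
\[
f(\theta_t)\le\frac{4|\theta_0-\theta^*|^2}{t\cos(q\vartheta)} .
\]
\end{corollary}

The proof is in Appendix \ref{s:B}. For example, at $q=1/2$ the fixed point is within a factor of two of the best approximation in $\En$, whatever the chain, the features and the discount factor.

\subsection{Mean-adjusted fractional temporal difference learning}

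Let $\Theta$ be a nonempty closed convex set whose elements have norm at most $R>0$, and let $G=r_{\max}+2R$. Suppose for the moment that $\Theta$ contains the TD(0) fixed point $\theta_{\rm TD}$ and the initial point. Corollary 3 of \citet{lo20} then bounds the expected squared error of their mean-adjusted TD(0), after a burn-in, by a constant times
\begin{equation}\label{eq:old}
\|V_{\theta_{\rm TD}}-V\|_D^2+\frac{G^2\,\tau^{\rm mix}(1/\sqrt T)}{\sqrt T}\min\Big\{\frac{r(P)}\gamma,\frac1{1-\gamma}\Big\}
+\frac{r_{\max}^2\,\tau^{\rm mix}\big(\frac1{2(T+1)}\big)}{(1-\gamma)^2T}.
\end{equation}

Algorithm \ref{alg} changes their method in three ways. It uses a fractional trace. It centers the rewards, as in \citet{naik24}, and also the features, using the first half of the trajectory. Finally, it normalizes the step-size by the observed traces, in a fourth-power variant of AdaGrad \citep{dhs11}.

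\begin{algorithm}[ht]
\caption{Mean-adjusted fractional TD}\label{alg}
\begin{algorithmic}[1]
\STATE From the transitions at times $-T,\dots,-1$, compute $\hat\phi=\frac1T\sum_i\phi(s_i)$ and $\hat r=\frac1T\sum_ir_i$.
\STATE Write $\psi_t=\phi(s_t)-\hat\phi$. Choose $\theta_0\in\Theta$, and set $z_{-1}^\beta=0$ and $U_{-1}=T$.
\FOR{$t=0$ to $T-1$}
\STATE $z_t^\beta=\gamma\beta z_{t-1}^\beta+\psi_t$ and $z_t=\int z_t^\beta\,\nu(d\beta)$
\STATE $U_t=U_{t-1}+|z_t|^4$ and $\alpha_t=(R/G)\,(TU_t)^{-1/4}$
\STATE $\delta_t=r_t-\hat r+\theta_t^\top(\gamma\psi_{t+1}-\psi_t)$
\STATE $\theta_{t+1}={\rm Proj}_\Theta(\theta_t+\alpha_t\delta_tz_t)$
\ENDFOR
\STATE Output $\hat V(s)=\bar\theta^\top(\phi(s)-\hat\phi)+\hat r/(1-\gamma)$, where $\bar\theta=\frac1T\sum_{t=0}^{T-1}\theta_t$.
\end{algorithmic}
\end{algorithm}

We take $q=4/5$. The analysis needs only that $\nu$ is the law of $1-(1-\lambda)b$ for a random variable $b\in(0,1]$ with
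\begin{equation}\label{eq:tail}
\Pr(b\le x)\le x^{4/5}\ \text{ for }x\in(0,1],\qquad \Pr(b\le x)\ge\tfrac15x^{4/5}\ \text{ for }x\in[1/T,1].
\end{equation}
This holds for TD($\lambda,4/5$), because the ratio
\[
\frac{\Pr(b\le x)}{x^q}=\frac{\sin\pi q}{\pi}\int_0^1y^{q-1}(1-xy)^{-q}\,dy
\]
increases in $x$ from $\sin(\pi q)/(\pi q)>1/5$ to $1$. It also holds when $b$ takes the values $2^{-j}$, $0\le j\le\lceil\log_2T\rceil$, with $\Pr(b\le2^{-j})=2^{-4j/5}$. With this second choice, the algorithm uses $O(K\log T)$ memory and $O(K\log T)$ operations per step.

We do not require $\Theta$ to contain a fixed point. The benchmark is the best approximation up to an additive constant,
\[
\varepsilon^2=\min_{\theta\in\Theta}\Var(V_\theta-V).
\]

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:chain}--\ref{a:stat} and (\ref{eq:tail}) hold, and let $\ell=1/(1-\lambda)$. There is an absolute constant $C$ such that, for all $T\ge2$,
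\begin{align*}
E\|\hat V-V\|_D^2\le C\bigg[&\Big(1+\frac{\tau_*}\ell\Big)^{4/5}\varepsilon^2+\frac{(\tau_*+\ell)RG}{\sqrt T}\\
&+\frac{(\tau+\ell)^2R^2\log^{5/2}T}{T}+\frac{\min\{(G+\varepsilon)^2,\ \tau r_{\max}^2\}}{(1-\gamma)^2T}\bigg].
\end{align*}
The same bound without its last term holds for $E[\Var(\hat V-V)]$.
\end{theorem}

The proof is in Appendix \ref{s:C}. To see where the rate comes from, take $\lambda=0$. The curvature is of order $\tau_*^{-q}$, the centered trace has size $O(\tau_*^{1-q})$, and the error scales with the second divided by the first. We now compare the theorem with (\ref{eq:old}).

\medskip\noindent{\bf Without knowledge of the chain.} For $\lambda=0$, the $1/\sqrt T$ term is $\tau_*RG/\sqrt T$. By (\ref{eq:compare}), $\tau_*$ is at most a constant times \emph{either one} of the two chain-dependent factors multiplied together in (\ref{eq:old}). On the lazy cycle with $\gamma$ near one, (\ref{eq:old}) and the robust bound of \citet{leeo26} give a coefficient of order $n^4$, and the bound of \citet{leeo25} gives $n^2$, all up to logarithms. Theorem \ref{t:main} gives $n$. The approximation term for this choice is $\tau_*^{4/5}\varepsilon^2$, which may be larger or smaller than the first term of (\ref{eq:old}).

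\medskip\noindent{\bf With a rough estimate of $\tau_*$.} If $\ell$ is within a constant factor of $\tau_*$, the rate is unchanged and the approximation term becomes $O(\varepsilon^2)$. When $\theta_{\rm TD}\in\Theta$ we have $\varepsilon\le\|V_{\theta_{\rm TD}}-V\|_D$. Each of the three terms of (\ref{eq:old}) is then matched or improved, at the cost of one additional $\widetilde O(1/T)$ term.

\medskip\noindent{\bf Scaling with the discount factor.} Let $\bar r=E[r_t]=(1-\gamma)\pi V$. The requirement $\theta_{\rm TD}\in\Theta$ forces
\[
R+\|V_{\theta_{\rm TD}}-V\|_D\ge|\bar r|/(1-\gamma).
\]
So for a fixed MDP with $\bar r\ne0$, the sum of the first two terms of (\ref{eq:old}) still diverges as $\gamma\to1$. In Theorem \ref{t:main} the set $\Theta$ can stay fixed, and if it contains $0$ then $\varepsilon\le\tau_\gamma r_{\max}\le2\tau r_{\max}$. The first three terms are therefore bounded uniformly in $\gamma$.

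\subsection{Optimality}

The coefficient $\tau_*$ cannot be improved, even when $P$ is known.

\begin{theorem}\label{t:lower}
Fix $\tau\ge1$, $\gamma\in(0,1)$, $R>0$, $r_{\max}>0$ and an integer $N\ge9R^2/(\tau_*r_{\max})^2$. There are a chain with $\tau(P)=r(P)=\tau$, features satisfying Assumption \ref{a:feat}, and a finite family of reward laws with the following properties. Each law has $V=\Phi\theta$ with $|\theta|\le R$. For every estimator $\hat V$ based on $N$ transitions, some law in the family has
\[
E[\Var(\hat V-V)]\ge\frac1{48}\min\Big\{R^2,\ \frac{\tau_*R\,r_{\max}}{\sqrt N}\Big\}.
\]
\end{theorem}

Suppose $R\le r_{\max}$, so that $G\le3r_{\max}$, and let $\Theta$ be the ball of radius $R$. Consider all problems with $\varepsilon=0$ and $\tau(P)\le\tau$, with any number of features. By Theorems \ref{t:main} and \ref{t:lower}, for all sufficiently large $T$ the minimax squared error over this class is
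\[
\min\Big\{\tau,\frac1{1-\gamma}\Big\}\frac{R\,r_{\max}}{\sqrt T}
\]
up to absolute constants. The next result shows that the algorithm had to change to reach this rate.

\begin{proposition}\label{p:td0}
On the lazy cycle, let $1-\gamma\le\tau^{-2}$ and $T\ge\tau^4$. There is a problem with one feature, $r_{\max}=1$, $\Theta=[-1,1]$ and $\varepsilon=0$ on which projected TD(0), started at $0$ with step-size $1/\sqrt T$, has an average iterate $\bar\theta$ satisfying
\[
\Var(V_{\bar\theta}-V)\ge\frac{r(P)}{64\sqrt T}=\frac{\tau^2}{64\sqrt T}
\]
along every trajectory.
\end{proposition}

Adjusting the mean does not change $\Var$, so this applies to Algorithm 1 of \citet{lo20}. Both lower bounds are proved in Appendix \ref{s:D}.

\section{Conclusion}

With a fractional trace, TD learning is a gradient splitting whose angle is bounded away from $\pi/2$ for all chains and discount factors. Its curvature is set by the singular value gap of $I-P$. The resulting algorithm has a robust rate with the optimal coefficient $\min\{\tau,1/(1-\gamma)\}$, which answers the question of \citet{lo20} in the minimax sense.

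Some questions remain. Our algorithm uses a projection, which \citet{leeo25,leeo26} avoid for TD(0). We have not shown that the $\widetilde O(1/T)$ terms are sharp, nor the dependence on $R$ when $R\gg r_{\max}$. It would also be useful to obtain the approximation term $O(\varepsilon^2)$ together with the optimal rate without an estimate of $\tau_*$.

\appendix

\section{Proofs of Theorems \ref{t:split} and \ref{t:curv}}\label{s:A}

For complex $\zeta$ with $|\zeta|\le1$, define
\[
m_\beta(\zeta)=\frac{1-\gamma\zeta}{1-\gamma\beta\zeta}=1-\sum_{k\ge1}(1-\beta)\beta^{k-1}\gamma^k\zeta^k,\qquad
m(\zeta)=\int m_\beta(\zeta)\,\nu(d\beta)=1-\sum_{k\ge1}p_k\gamma^k\zeta^k .
\]
In each series the subtracted coefficients are nonnegative and sum to less than one. Hence (\ref{eq:coco}) applies to $m_\beta(W)$ and $m(W)$ for every nonexpansive $W$. Direct computation gives
\begin{equation}\label{eq:mid}
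\frac1{m_\beta(\zeta)}=\beta+\frac{1-\beta}{1-\gamma\zeta},\qquad
m_{1-(1-\lambda)b}=\frac{m_\lambda}{b+(1-b)m_\lambda}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:split}]
We first identify $m$. The moments of $1-b$ are $E(1-b)^k=\binom{k-q}k$. Since $|1-m_\lambda|<1$, (\ref{eq:mid}) and the binomial series give
\begin{equation}\label{eq:power}
m=m_\lambda\sum_{k\ge0}\binom{k-q}k(1-m_\lambda)^k=m_\lambda\cdot m_\lambda^{q-1}=m_\lambda^q,
\end{equation}
with the principal branch of the power.

By (\ref{eq:bellman}), the TD error at $\theta$ has conditional mean $[(I-\gamma P)(V-V_\theta)](s_t)$ given $\mathcal F_t$. Also, $E[\phi(s_{t-k})v(s_t)]=\Phi^\top DP^kv$ for every $v$. Summing over the trace and integrating in $\beta$, we get
\[
\bar g(\theta)=\Phi^\top D\,m(P)(V-V_\theta).
\]
By (\ref{eq:dir}) and (\ref{eq:power}),
\[
\langle v,m(P)v\rangle_D=m(1)\|v\|_D^2+\sum_{k\ge1}p_k\gamma^k\langle v,(I-P^k)v\rangle_D=\En(v).
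\]
Thus $B=\Phi^\top D\,m(P)\Phi$ satisfies $x^\top Bx=\En(\Phi x)>0$ for $x\ne0$. It follows that $\theta^*$ exists and is unique, and that $-\bar g(\theta)=B(\theta-\theta^*)$ is a splitting of the gradient of $f$.

We turn to the angle. For $v\in\mathbb C^n$, the sequence $v^*DP^kv=E[\overline{v(s_0)}v(s_k)]$ is the autocorrelation of a stationary process. By Herglotz's theorem, it equals $\int\zeta^k\,d\mu_v$ for a nonnegative measure $\mu_v$ on the unit circle of mass $v^*Dv$. Therefore
\begin{equation}\label{eq:herglotz}
x^*Bx=\int m_\lambda(\zeta)^q\,d\mu_{\Phi x}(\zeta)\qquad\text{for }x\in\mathbb C^K .
\end{equation}
The real M\"obius map $m_\lambda$ sends the unit circle onto the circle with diameter $\big[\frac{1-\gamma}{1-\gamma\lambda},\frac{1+\gamma}{1+\gamma\lambda}\big]$. The ratio of the radius of this circle to its center is $\gamma(1-\lambda)/(1-\gamma^2\lambda)=\sin\vartheta$. Hence the maximum of $|\arg m_\lambda|$ on the unit circle is $\vartheta$. The integrand in (\ref{eq:herglotz}) then lies in the convex cone $\{|\arg w|\le q\vartheta\}$, and so does the integral. Proposition \ref{p:angle} gives the bound on the angle.

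For sharpness, take the deterministic $n$-cycle and $\Phi=I$. The eigenvalues of $B$ are $m_\lambda(e^{2\pi ij/n})^q/n$, and their largest argument tends to $q\vartheta$ as $n\to\infty$. By continuity, aperiodic chains give the same supremum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:curv}]
All operators are restricted to $\one^\perp$, and we drop the subscript $D$. Let $M=m_\lambda(P)$. By (\ref{eq:mid}), $M^{-1}=\lambda I+(1-\lambda)(I-\gamma P)^{-1}$. Since $\langle v,(I-\gamma P)^{-1}v\rangle\ge0$ for all $v$,
\begin{equation}\label{eq:Minv}
\chi/\sqrt2\le\sqrt{\lambda^2+(1-\lambda)^2\tau_\gamma^2}\le\|M^{-1}\|\le\chi .
\end{equation}
Using (\ref{eq:mid}) and substituting $b=t/(1+t)$ in the Beta density, we obtain
\[
\En(v)=\frac{\sin\pi q}\pi\int_0^\infty t^{q-1}\langle v,My_t\rangle\,dt,\qquad y_t=(tI+M)^{-1}v .
\]

We have $v=ty_t+My_t$ and $\langle y_t,My_t\rangle\ge0$. These give $\langle v,My_t\rangle\ge\|My_t\|^2$ and, with (\ref{eq:Minv}), $\|v\|\le(1+t\chi)\|My_t\|$. Hence
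\[
\frac{\En(v)}{\|v\|^2}\ge\frac{\sin\pi q}\pi\int_0^\infty\frac{t^{q-1}\,dt}{(1+t\chi)^2}=\frac{\sin\pi q}{\pi}\,\frac{\Gamma(q)\Gamma(2-q)}{\chi^q}=\frac{1-q}{\chi^q}.
\]

The same two facts give $\|My_t\|\le\|v\|$ and $\|(tI+M)^{-1}\|\le1/t$. By (\ref{eq:Minv}), some unit vector $v$ has $\sigma=\|Mv\|\le\sqrt2/\chi$. For this vector $\|My_t\|\le\min\{1,\sigma/t\}$, so
\[
\En(v)\le\frac{\sin\pi q}{\pi q(1-q)}\,\sigma^q\le2\sigma^q\le\frac3{\chi^q}.
\]
The middle inequality uses $\sin\pi q\le\pi\min\{q,1-q\}$.
\end{proof}

\section{Proof of Corollary \ref{c:mean}}\label{s:B}

\begin{proof}
The first claim follows the argument of \citet{cea64}. Let $e=V_{\theta^*}-V$. Since $\Phi^\top D\,m(P)e=0$, for every $\theta$ we have
\[
\En(e)=\langle V_\theta-V,m(P)e\rangle_D\le\frac{\sqrt{\En(V_\theta-V)\,\En(e)}}{\cos(q\vartheta)} .
\]
The inequality is Proposition \ref{p:angle} combined with Theorem \ref{t:split} for the feature matrix $I$.

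For the second claim, let $x_t=\theta_t-\theta^*=(I-B/2)^tx_0$. From $\Phi^\top D\Phi\preceq I$ and (\ref{eq:coco}) we get $|Bx|^2\le\|m(P)\Phi x\|_D^2\le2x^\top Bx$. This implies $|x_t|\le|x_0|$.

Let $w=x^*Bx$ for a complex unit vector $x$. The measure in (\ref{eq:herglotz}) has mass at most one, and $|m|^2\le2\,{\rm Re}\,m$ on the unit circle. Hence $|w|^2\le2\,{\rm Re}\,w$, and
\[
|1-w/2|^2\le1-\tfrac12{\rm Re}\,w\le e^{-|w|\cos(q\vartheta)/2}.
\]
Maximizing over $|w|$ gives $|w(1-w/2)^t|\le4/(et\cos(q\vartheta))$. \citet{cp17} proved that the spectral norm of a polynomial in $B$ is at most $1+\sqrt2$ times the maximum modulus of that polynomial on the numerical range of $B$. Since $1+\sqrt2<e$,
\[
f(\theta_t)\le|x_t|\,\big|B(I-B/2)^tx_0\big|\le\frac{4|x_0|^2}{t\cos(q\vartheta)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:C}

We carry out the splitting along the observed trajectory, with the time shift in place of $P$, and pass to the stationary distribution only afterwards. Trajectory-wise analysis of TD methods goes back to \citet{sw96}.

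We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $\|Y\|_{L^p}=(E|Y|^p)^{1/p}$. Sums over $t$ run from $0$ to $T-1$, and sums over $i<0$ run from $-T$ to $-1$. For the analysis, we let the chain continue after time $T$ and set $\theta_t=\theta_T$ for $t>T$.

Let $u\in\Theta$ attain $\varepsilon$, and put
\[
x_t=\theta_t-u,\qquad\Delta_t=\theta_{t+1}-\theta_t,\qquad\Lambda=\log T,\qquad Q=R\tau\Lambda^{5/4}.
\]
Let $\bar\phi=\sum_s\pi_s\phi(s)$, $\tilde\phi=\phi-\bar\phi$ and $c=\bar\phi-\hat\phi$, so that $\psi_t=\tilde\phi(s_t)+c$. Both $x_t$ and $z_t$ are $\mathcal F_t$-measurable, and
\[
|x_t|\le2R,\qquad|\psi_t|\le2,\qquad|\tilde\phi|\le2,\qquad|\delta_t|\le2G .
\]
The quantity to be bounded is
\[
X=\sum_tE[\Var(\Phi x_t)].
\]

\noindent{\bf The size of the trace.} The first lemma is a weighted form of Theorem 1.2 of \citet{chatterjee23}.

\begin{lemma}\label{l:sum}
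Let $F$ be a vector-valued function on $\mathcal S$ with $E[F(s_0)]=0$ and $E|F(s_0)|^2\le1$. If $1\ge a_0\ge\dots\ge a_{N-1}\ge a_N=0$, then
\[
\Big\|\sum_{k<N}a_kF(s_{t-k})\Big\|_{L^2}\le2\Big(\tau\sum_{k<N}a_k\Big)^{1/2}.
\]
In particular, $\|c\|_{L^2}\le2\sqrt{\tau/T}$.
\end{lemma}

\begin{proof}
On $\one^\perp$, for every $j\ge1$,
\begin{equation}\label{eq:cesaro}
\Big\|\sum_{k<j}P^k\Big\|_D=\big\|(I-P^j)(I-P)^{-1}\big\|_D\le2\tau .
\end{equation}
Let $H_j=\sum_{k<j}F(s_{t-k})$. Expanding the square, with inner products summed over the coordinates of $F$, gives
\[
E|H_j|^2\le2\sum_{i=1}^j\Big\langle F,\sum_{k<i}P^kF\Big\rangle_D\le4\tau j .
\]
The weighted sum equals $\sum_{j=1}^N(a_{j-1}-a_j)H_j$, so its norm is at most $2\sqrt\tau\sum_j(a_{j-1}-a_j)\sqrt j$. The claim follows from Cauchy--Schwarz, since $\sum_j(a_{j-1}-a_j)\le1$ and $\sum_jj(a_{j-1}-a_j)=\sum_ka_k$.
\end{proof}

Define $L_\beta=1/(1-\gamma\beta)$ and
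\[
Z_\beta=L_\beta^{3/4}\min\{L_\beta,\tau\}^{1/4},\qquad Z=\int Z_\beta\,\nu(d\beta)\ge1,\qquad\beta_*=1-\frac1{\tau_*},\qquad\nu_*=\nu([\beta_*,1)).
\]

\begin{lemma}\label{l:trace}
For $0\le t<T$ we have $\|z_t^\beta\|_{L^4}\le3Z_\beta$ and $\|z_t\|_{L^4}\le3Z$. If $\tau_*\le T$, then
\[
1/\nu_*\le5(1+\tau_*/\ell)^{4/5},\qquad Z/\nu_*\le100(\tau_*+\ell).
\]
\end{lemma}

\begin{proof}
Write
\[
z_t^\beta=\sum_{k=0}^t(\gamma\beta)^k\tilde\phi(s_{t-k})+c\sum_{k=0}^t(\gamma\beta)^k .
\]
The last sum is at most $\min\{L_\beta,T\}\le\sqrt{L_\beta T}$. Lemma \ref{l:sum} therefore gives $\|z_t^\beta\|_{L^2}\le4\sqrt{\tau L_\beta}$. Since also $|z_t^\beta|\le2L_\beta$, we get $E|z_t^\beta|^4\le64L_\beta^3\min\{L_\beta,\tau\}$. This proves the first bound, and Minkowski's inequality gives the second.

Let $q=4/5$, $h=\max\{\ell,\tau_*\}$ and $x=\ell/h\in[1/T,1]$. By (\ref{eq:tail}), $\nu_*=\Pr(b\le x)\ge x^q/5$, which is the third bound.

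For $\beta=1-b/\ell$ we have $L_\beta\le\ell/b$ and $\min\{L_\beta,\tau\}\le\tau_*\le h$. Hence $Z_\beta\le h\min\{x/b,(x/b)^{3/4}\}$. The right side decreases in $b$. By (\ref{eq:tail}), $b$ stochastically dominates a variable with density $qy^{q-1}$ on $(0,1)$. Thus
\[
Z\le hq\Big(\int_0^x(x/y)^{3/4}y^{q-1}dy+\int_x^1(x/y)\,y^{q-1}dy\Big)\le hq\,x^q\Big(\frac1{q-3/4}+\frac1{1-q}\Big)=20hx^q .
\]
Dividing by $\nu_*$ gives the last bound.
\end{proof}

\noindent{\bf The step-sizes.} Let $\xi_t=z_t^\top x_t$.

\begin{lemma}\label{l:step}
We have
\begin{equation}\label{eq:regret}
E\sum_t\alpha_t|z_t|^2\lesssim\frac{RZ\sqrt T}G,\qquad -E\sum_t\delta_t\xi_t\lesssim RGZ\sqrt T .
\end{equation}
Along every trajectory, and for every $k\ge0$,
\begin{equation}\label{eq:move}
\sum_t|\Delta_t|^4\lesssim\frac{R^4\Lambda}T,\qquad\Big(\sum_t|x_{t+k}-x_t|^2\Big)^{1/2}\lesssim kR\Lambda^{1/4}.
\end{equation}
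\end{lemma}

\begin{proof}
Let $Y=(U_{T-1}/T)^{1/4}$. Lemma \ref{l:trace} and Jensen's inequality give $E[Y]\le4Z$. Comparing sums with integrals,
\[
\sum_t\frac{|z_t|^4}{\sqrt{U_t}}\le2\sqrt T\,Y^2,\qquad\sum_t\frac{|z_t|^4}{U_t}\le\log\frac{U_{T-1}}T\le\log(1+16T^4),
\]
where the last step uses $|z_t|\le2T$. The first estimate and Cauchy--Schwarz give
\[
\sum_t\alpha_t|z_t|^2\le\Big(T\sum_t\alpha_t^2|z_t|^4\Big)^{1/2}\le\sqrt{2T}\,RY/G,
\]
which proves the first bound in (\ref{eq:regret}).

Since $u\in\Theta$, we have $|x_{t+1}|^2\le|x_t|^2+2\alpha_t\delta_t\xi_t+4G^2\alpha_t^2|z_t|^2$. Divide by $2\alpha_t$ and sum. Because $\alpha_t$ is nonincreasing and $|x_t|\le2R$,
\[
-\sum_t\delta_t\xi_t\le\frac{2R^2}{\alpha_{T-1}}+2G^2\sum_t\alpha_t|z_t|^2\le5RG\sqrt T\,Y .
\]
This proves the second bound.

Next, $|\Delta_t|\le2G\alpha_t|z_t|$, so $|\Delta_t|^4\le16R^4|z_t|^4/(TU_t)$. Summing gives the first bound in (\ref{eq:move}). For the second, Cauchy--Schwarz gives
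\[
\sum_t|x_{t+k}-x_t|^2\le k^2\sum_t|\Delta_t|^2\le k^2\Big(T\sum_t|\Delta_t|^4\Big)^{1/2}.\qedhere
\]
\end{proof}

\noindent{\bf From the trajectory to the stationary distribution.} We compare each iterate with a later state, as in \citet{ad13} and \citet{brs18}. Averaging over the delay lets us use $\tau$ where those arguments use a mixing time.

\begin{lemma}\label{l:dec}
Let $F:\mathcal S\to\mathbb R^K$ satisfy $|F|\le4$, and let $\Sigma=\sum_s\pi_sF(s)F(s)^\top$. Then
\[
\bigg|\Big(\sum_tE\big[(F(s_t)^\top x_t)^2\big]\Big)^{1/2}-\Big(\sum_tE\big[x_t^\top\Sigma x_t\big]\Big)^{1/2}\bigg|\lesssim Q .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil4\tau\rceil$ and $j=\lceil\log_2T\rceil$, and write
\[
W=\Big(\frac1N\sum_{k<N}P^k\Big)^j=\sum_{k=0}^{Nj}a_kP^k .
\]
The $a_k$ form a probability vector. By (\ref{eq:cesaro}), $W$ has norm at most $2^{-j}\le1/T$ on $\one^\perp$. Define four nonnegative numbers by
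\begin{align*}
I_1^2&=\sum_tE[x_t^\top\Sigma x_t],&
I_2^2&=\sum_ka_k\sum_tE\big[(F(s_{t+k})^\top x_t)^2\big],\\
I_3^2&=\sum_ka_k\sum_tE\big[(F(s_{t+k})^\top x_{t+k})^2\big],&
I_4^2&=\sum_tE\big[(F(s_t)^\top x_t)^2\big].
\end{align*}

Each entry of $\Xi(s)=F(s)F(s)^\top-\Sigma$ lies in $\one^\perp$ as a function of $s$, and $E\|\Xi(s_0)\|_{\rm Frob}^2\le256$. Apply $W$ entrywise. The Markov property and stationarity give
\[
|I_2^2-I_1^2|=\Big|\sum_tE\big[x_t^\top(W\Xi)(s_t)\,x_t\big]\Big|\le4R^2\sum_tE\|(W\Xi)(s_t)\|_{\rm Frob}\le64R^2 .
\]
Hence $|I_2-I_1|\le8R$. The triangle inequality and (\ref{eq:move}) give $|I_3-I_2|\lesssim NjR\Lambda^{1/4}$. Finally, shifting the time index by $k$ adds at most $k$ terms and removes at most $k$ terms, each in $[0,64R^2]$. Thus $|I_4-I_3|\le8R\sqrt{Nj}$. The lemma follows because $Nj\lesssim\tau\Lambda$.
\end{proof}

\noindent{\bf Curvature along the trajectory.} Let $y_t=\psi_t^\top x_t$. A scalar sequence written without a subscript denotes the vector of its entries $0,\dots,T-1$. Let $S$ be the shift on $\mathbb R^T$, with $(Sv)_0=0$ and $(Sv)_t=v_{t-1}$. The analogue of $\En$ along the trajectory is
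\[
J=y^\top m(S)\,y\ge0 .
\]
The next lemma is the counterpart of Theorem \ref{t:curv}.

\begin{lemma}\label{l:curv}
We have $\|y\|_{L^2}\lesssim\sqrt X+Q$. If $\nu_*>0$, then $X\lesssim E[J]/\nu_*+Q^2$.
\end{lemma}

\begin{proof}
Let $y'_t=\tilde\phi(s_t)^\top x_t$. By Lemma \ref{l:sum},
\begin{equation}\label{eq:center}
\|y-y'\|_{L^2}\le2R\sqrt T\,\|c\|_{L^2}\le4R\sqrt\tau\lesssim Q .
\end{equation}
Lemma \ref{l:dec} with $F=\tilde\phi$ now proves the first claim.

For the second claim, we first reduce to the single parameter $\beta_*$. If $\beta\ge\beta_*$, then
\[
m_{\beta_*}(\zeta)=m_\beta(\zeta)\Big(1-\frac{\gamma(\beta-\beta_*)\zeta}{1-\gamma\beta_*\zeta}\Big),
\]
and the absolute values of the Taylor coefficients of the last factor sum to at most $2$. So $|m_{\beta_*}(S^\top)y|\le2|m_\beta(S^\top)y|$. Together with (\ref{eq:coco}), this gives
\begin{equation}\label{eq:Jlow}
J=\int y^\top m_\beta(S^\top)y\,\nu(d\beta)\ge\frac12\int|m_\beta(S^\top)y|^2\,\nu(d\beta)\ge\frac{\nu_*}8\,|m_{\beta_*}(S^\top)y|^2 .
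\end{equation}

Let $a_k=(1-\beta_*)\beta_*^{k-1}\gamma^k$ for $k\ge1$, so that $\sum_ka_k\le1$ and $\sum_kka_k\le\tau_*$. Define
\[
v_t=\Big(\tilde\phi(s_t)-\sum_{k\ge1}a_k\tilde\phi(s_{t+k})\Big)^\top x_t .
\]
Then
\[
\big(m_{\beta_*}(S^\top)y'\big)_t-v_t=\sum_{k\ge1}a_k\,\tilde\phi(s_{t+k})^\top\big(x_t-x_{t+k}+1_{\{t+k\ge T\}}\,x_{t+k}\big).
\]
By (\ref{eq:move}), the Euclidean norm of this vector is at most a constant times $\sum_ka_k(kR\Lambda^{1/4}+R\sqrt k)\lesssim Q$. Using (\ref{eq:center}) and $\|m_{\beta_*}(S^\top)\|\le2$, we conclude that
\begin{equation}\label{eq:v}
\|m_{\beta_*}(S^\top)y-v\|_{L^2}\lesssim Q .
\end{equation}

Let $F=m_{\beta_*}(P)\tilde\phi$, with the operator applied to each coordinate. Then $|F|\le4$ and $E[v_t\mid\mathcal F_t]=F(s_t)^\top x_t$. By (\ref{eq:mid}) and (\ref{eq:taugamma}), the inverse of $m_{\beta_*}(P)$ on $\one^\perp$ has norm at most $\beta_*+\tau_\gamma/\tau_*\le3$. The matrix $\Sigma$ of Lemma \ref{l:dec} therefore satisfies $x^\top\Sigma x\ge\Var(\Phi x)/9$ for all $x$. Conditional Jensen and Lemma \ref{l:dec} give
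\[
\|v\|_{L^2}\ge\Big(\sum_tE\big[(F(s_t)^\top x_t)^2\big]\Big)^{1/2}\ge\frac{\sqrt X}3-CQ .
\]
Combining this with (\ref{eq:Jlow}) and (\ref{eq:v}) proves the second claim.
\end{proof}

It remains to bound $E[J]$ from above.

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: decomposing the TD error.} Define
\[
w_t=(V_u-V)(s_t)-\frac1T\sum_{i<0}(V_u-V)(s_i),\qquad e_t=y_t+w_t,\qquad\rho=\hat r-\frac{1-\gamma}T\sum_{i<0}V(s_i).
\]
Adding a constant to $V_u-V$ does not change $w_t$, so $\|w_t\|_{L^2}\le2\varepsilon$. Summing (\ref{eq:bellman}) over $i<0$ gives
\[
T\rho=\sum_{i<0}d_i+\gamma\big(\tilde V(s_{-T})-\tilde V(s_0)\big).
\]
We have $\|\tilde V\|_D\le R+\varepsilon$. The variable $d_i$ is $r_i+\gamma\tilde V(s_{i+1})$ minus its conditional mean, so $\|d_i\|_{L^2}\le G+\varepsilon$. Since the $d_i$ are orthogonal,
\begin{equation}\label{eq:rho}
\|\rho\|_{L^2}\le3(G+\varepsilon)/\sqrt T .
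\end{equation}
In the definition of $\delta_t$, substitute $\theta_t=u+x_t$ together with
\[
u^\top\psi_t=V(s_t)-\frac1T\sum_{i<0}V(s_i)+w_t,\qquad x_t^\top\psi_{t+1}=y_{t+1}-\psi_{t+1}^\top\Delta_t .
\]
This yields
\begin{equation}\label{eq:delta}
e_t-\gamma e_{t+1}=-\delta_t+d_t-\rho-\gamma\psi_{t+1}^\top\Delta_t .
\end{equation}

\emph{Step 2: summation by parts.} Multiplying (\ref{eq:delta}) by $\xi_t$ and summing, we get
\[
e^\top(I-\gamma S)\xi=-\sum_t\delta_t\xi_t+\sum_td_t\xi_t-\rho\sum_t\xi_t-\gamma\sum_t\xi_t\psi_{t+1}^\top\Delta_t+\gamma\xi_{T-1}e_T .
\]
We bound the expectations of the five terms in turn. The first is bounded in (\ref{eq:regret}). The second is zero because $\xi_t$ is $\mathcal F_t$-measurable. The third is at most $18RZ(G+\varepsilon)\sqrt T$, by (\ref{eq:rho}) and $\|\xi_t\|_{L^2}\le6RZ$. The fourth is at most $8RG\,E\sum_t\alpha_t|z_t|^2\lesssim R^2Z\sqrt T$. The fifth is at most $6RZ(4R+2\varepsilon)$. Altogether,
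\begin{equation}\label{eq:upper}
E\big[e^\top(I-\gamma S)\xi\big]\lesssim RZ(G+\varepsilon)\sqrt T .
\end{equation}

\emph{Step 3: the splitting along the trajectory.} Let $\xi_t^\beta=(z_t^\beta)^\top x_t$. Let $\eta_0^\beta=0$ and $\eta_t^\beta=\gamma\beta(z_{t-1}^\beta)^\top\Delta_{t-1}$ for $t\ge1$. The recursion for the trace gives $(I-\gamma\beta S)\xi^\beta=y+\eta^\beta$. Multiplying by $m_\beta(S)$ and integrating,
\[
(I-\gamma S)\xi=m(S)y+\eta,\qquad\eta=\int m_\beta(S)\eta^\beta\,\nu(d\beta).
\]
By Cauchy--Schwarz, $|\eta^\beta|^2\le(\sum_t|z_t^\beta|^4)^{1/2}(\sum_t|\Delta_t|^4)^{1/2}$. Lemma \ref{l:trace} and (\ref{eq:move}) then give $\|\eta^\beta\|_{L^2}\lesssim RZ_\beta\Lambda^{1/4}$. Since $\|m_\beta(S)\|\le2$, it follows that $\|\eta\|_{L^2}\lesssim RZ\Lambda^{1/4}$. Moreover,
\[
e^\top(I-\gamma S)\xi=J+w^\top m(S)y+e^\top\eta\ge J-|w|\sqrt{2J}-|e||\eta|\ge\frac J2-|w|^2-|e||\eta| .
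\]
Here the first inequality uses (\ref{eq:coco}), and the second is the arithmetic--geometric mean inequality. Taking expectations and using (\ref{eq:upper}) and the first claim of Lemma \ref{l:curv},
\begin{equation}\label{eq:Jup}
E[J]\lesssim T\varepsilon^2+RGZ\sqrt T+RZ\Lambda^{1/4}\big(\sqrt X+Q+\varepsilon\sqrt T\big).
\end{equation}

\emph{Step 4: the error on $\one^\perp$.} Suppose first that $\tau_*\le T$, and let $Q'=R\Lambda^{1/4}Z/\nu_*$. The second claim of Lemma \ref{l:curv} and (\ref{eq:Jup}) give
\[
X\lesssim\frac{T\varepsilon^2}{\nu_*}+\frac Z{\nu_*}RG\sqrt T+Q'\big(\sqrt X+Q+\varepsilon\sqrt T\big)+Q^2 .
\]
Since $X\le4R^2T$ is finite, Young's inequality lets us absorb the term in $\sqrt X$ into the left side. As $\nu_*\le1$, we obtain
\[
X\lesssim\frac{T\varepsilon^2}{\nu_*}+\frac Z{\nu_*}RG\sqrt T+Q'^2+Q^2 .
\]
By Lemma \ref{l:trace},
\[
\frac XT\lesssim\Big(1+\frac{\tau_*}\ell\Big)^{4/5}\varepsilon^2+\frac{(\tau_*+\ell)RG}{\sqrt T}+\frac{(\tau+\ell)^2R^2\Lambda^{5/2}}T .
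\]
If $\tau_*>T$, the same inequality holds because $X/T\le4R^2$. Convexity gives $E[\Var(\hat V-V)]\le2X/T+2\varepsilon^2$, which proves the statement about $\Var$.

\emph{Step 5: the error in the mean.} We have $\|\hat V-V\|_D^2=\Var(\hat V-V)+(\pi\hat V-\pi V)^2$. The error in the mean can be written in two ways:
\[
\pi\hat V-\pi V=\bar\theta^\top c+\frac{\hat r-\bar r}{1-\gamma}
=(\bar\theta-u)^\top c+\frac\rho{1-\gamma}-\frac1T\sum_{i<0}\big(\tilde V_u-\tilde V\big)(s_i).
\]
By Lemma \ref{l:sum} and (\ref{eq:rho}), the second expression has $L^2$ norm at most
\[
4R\sqrt{\tau/T}+\frac{3(G+\varepsilon)}{(1-\gamma)\sqrt T}+\varepsilon .
\]
For the first expression, split $r_i-\bar r$ into the martingale difference $r_i-E[r_i\mid s_i]$ and the function $E[r_i\mid s_i]-\bar r$ of the state. Orthogonality and Lemma \ref{l:sum} give $\|\hat r-\bar r\|_{L^2}\le3r_{\max}\sqrt{\tau/T}$. Using the better of the two bounds,
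\[
E\big[(\pi\hat V-\pi V)^2\big]\lesssim\varepsilon^2+\frac{\tau R^2}T+\frac{\min\{(G+\varepsilon)^2,\ \tau r_{\max}^2\}}{(1-\gamma)^2T}.
\]
Adding this to the bound of Step 4 completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{t:lower} and Proposition \ref{p:td0}}\label{s:D}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We use Assouad's method \citep[Chapter 2]{tsy09}. Let
\[
h=\frac1{1-\gamma+\gamma/\tau}\ge\frac{\tau_*}2,\qquad K=\Big\lceil\frac{3R\sqrt N}{h\,r_{\max}}\Big\rceil,\qquad a=\frac R{h\,r_{\max}\sqrt K}.
\]
The condition on $N$ gives $a^2\le R/(3hr_{\max}\sqrt N)\le2/9$, so $a<1/2$.

The states are $(i,+)$ and $(i,-)$ for $1\le i\le K$. The feature vector $\phi(i,\pm)$ is $\pm1$ times the $i$-th standard basis vector. The transition matrix is
\[
P=\Big(1-\frac1\tau\Big)I+\frac1{2K\tau}\one\one^\top .
\]
The stationary distribution is uniform. On $\one^\perp$ we have $I-P=I/\tau$ and $(I-\gamma P)^{-1}=hI$. In particular, $\tau(P)=r(P)=\tau$.

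For $\sigma\in\{-1,1\}^K$, let the reward in state $(i,\pm)$ take values in $\{-r_{\max},r_{\max}\}$ with mean $\pm a\sigma_ir_{\max}$, independently of the next state. The vector of mean rewards lies in $\one^\perp$. Hence $V=\Phi\theta$ with $\theta=R\sigma/\sqrt K$, and $|\theta|=R$.

Flipping $\sigma_i$ leaves the law of the states unchanged. It affects only the rewards at $(i,\pm)$, and the expected number of these is $N/K$. The Kullback--Leibler divergence between the two laws of the data is therefore
\[
\frac NK\,a\log\frac{1+a}{1-a}\le\frac{4Na^2}K\le\frac49 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So when $\sigma$ is uniformly random, every estimate of $\sigma_i$ is wrong with probability at least $1/4$.

Given $\hat V$, let $\hat\theta_i=\frac12\big(\hat V(i,+)-\hat V(i,-)\big)$ and estimate $\sigma_i$ by the sign of $\hat\theta_i$. A wrong sign forces $(\hat\theta_i-\theta_i)^2\ge R^2/K$. The variance of a function is at least its average variance within the pairs, so
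\[
E[\Var(\hat V-V)]\ge\frac1K\sum_{i=1}^KE\big[(\hat\theta_i-\theta_i)^2\big]\ge\frac{R^2}{4K}.
\]
This holds on average over $\sigma$, and hence for some $\sigma$. The theorem follows from $K\le\max\{1,\,12R\sqrt N/(\tau_*r_{\max})\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:td0}]
Let $\alpha=1/\sqrt T$ and choose $a>0$ with $a^2=\tau^2/(8\sqrt T)\le1/8$. Take $\phi(s)=a\cos(2\pi s/n)$, write $\phi_t=\phi(s_t)$, and let $r_t=\phi_t-\gamma\phi_{t+1}$. Then $|r_t|\le1$ and $V=V_\theta$ at $\theta=1$.

Consider first the iterates without projection. They satisfy
\[
1-\theta_t=\prod_{i<t}(1-\alpha k_i),\qquad k_i=\phi_i(\phi_i-\gamma\phi_{i+1}),
\]
with indices starting at $0$. We have the identity
\[
\sum_{i<t}k_i=(1-\gamma)\sum_{i<t}\phi_i^2+\frac\gamma2\sum_{i<t}(\phi_i-\phi_{i+1})^2+\frac\gamma2(\phi_0^2-\phi_t^2).
\]
Since $|\phi_i-\phi_{i+1}|\le2a\sin(\pi/n)=2a/\tau$ and $|k_i|\le2a^2$, for every $t\le T$,
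\[
-\frac1{16}\le\alpha\sum_{i<t}k_i\le\alpha a^2\Big(\frac{3T}{\tau^2}+\frac12\Big)\le\frac7{16},\qquad\alpha^2\sum_{i<t}k_i^2\le4a^4\le\frac1{16}.
\]
For $|x|\le1/2$ we have $-x-x^2\le\log(1-x)\le-x$. It follows that $e^{-1/2}\le1-\theta_t\le e^{1/16}$. These iterates never leave $\Theta$, so they coincide with the projected ones. Finally, $1-\bar\theta\ge1/2$ and $\Var(V)=a^2/2$, so
\[
\Var(V_{\bar\theta}-V)=(1-\bar\theta)^2\,\frac{a^2}2\ge\frac{a^2}8=\frac{\tau^2}{64\sqrt T}.\qedhere
\]
\end{proof}

\end{document}
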